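# Solving Linear Programs Exactly in Polynomial Time with a Passive Analog Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analog circuit of Vichik and Borrelli solves a linear program (LP) at steady state. Known bounds on the settling time of such circuits depend on condition numbers that can be exponential in the length of the data. We show that this dependence can be removed. For a rational LP with a parametric right hand side, we construct a passive circuit from the same parts, with equal positive resistors and equal parasitic inductances. Its steady state is exactly the optimizer for every real value of the parameter. Its size, source voltages and time constant are polynomial in the encoding length of the LP and in the magnitude and Lipschitz constant of the optimizer. A dependence on the Lipschitz constant is unavoidable. The same theorem shows that Euclidean projection onto any rational polytope in the unit cube is given exactly by a sign-constrained quadratic program of polynomial size and polynomial condition number.

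## I. Introduction

Electrical networks that settle at the solution of an optimization problem go back to the 1950s [2]–[4]. Model Predictive Control (MPC) is a natural use for them, since the same LP must be solved at every sampling time with a new right hand side. For this purpose Vichik and Borrelli [1] designed a passive network of resistors, negative resistances and diodes. They proved that its steady state is optimal and suggested that its solution time could be of the order of the parasitic time constants. They left the dynamics open.

The parasitics fix the unit of time, but not the number of units that a given LP requires. A digital computer overcomes poor conditioning by running a polynomial-time algorithm. A passive network cannot copy such an algorithm gate by gate, because it has no gain and the signals decay exponentially with depth. Its input is also a real vector, which no finite number of digits determines.

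We prove that a passive network can nevertheless be both exact and polynomially fast. Let $F(u)$ be the optimizer for the parameter $u$, and let $\tau$ be the parasitic time constant of one branch. Started from rest, our circuit satisfies
$$|V_{\rm out}(t)-F(u)|\le \kappa\, e^{-t/(\kappa\tau)}$$
for all real $u$ in a cube. Here $\kappa$ is polynomial in the encoding length of the LP, in $|F(0)|$ and in the Lipschitz constant of $F$. One circuit, with at most $\kappa$ branches, serves all inputs and all accuracies.

Section II reviews earlier work. Section III describes the circuit and its building blocks. Section IV states and proves the main theorem. Applications are given in Section V and conclusions in Section VI.

## II. Previous works

### A. Electrical networks and their convergence rates

Consider the parametric LP
$$\min_X\ c_{\rm LP}^TX\quad\text{s.t.}\quad A_{\rm LP}X\le b_{\rm LP}+E_{\rm LP}u,\qquad u\in[-1,1]^{n-1}. \tag{1}$$
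The circuits of Dennis [2], Tank and Hopfield [3], Kennedy and Chua [4], and Vichik and Borrelli [1] wire the data of (1) directly into the network. The last design was extended to quadratic programs (QPs) in [5], and its stability was studied in [6]. Conditioning remains an obstacle in recent analog MPC designs [7].

First-order methods, the discrete counterparts of these networks, have the same difficulty. Their linear rates depend on Hoffman constants [8] or on circuit imbalance measures [9], and both can be exponential in the encoding length.

Vergis, Steiglitz and Dickinson [10] proposed judging an analog computer by all of its physical resources. Polynomial differential equations are known to capture polynomial time [11], but those systems are not passive.

### B. Exact representations and simulation of algorithms

Every continuous piecewise affine map can be obtained from a parametric LP [12]. The closest result to ours is by Kolman, Koreček and Tiwary [13]. They turn a polynomial-time optimization algorithm into a polynomial-size piecewise linear circuit that is exact on all real inputs. They also describe concurrent work of Barez and of Black, Hertrich, Kober, Loho and Stargalla. Their theorems bound size, whereas settling time requires a bound on conditioning.

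Several of our tools appear in those works: bits carried at a real amplitude, gating of a real signal by a bit, and a majority over shifted roundings. Our scale-by-scale decomposition is a variant of that of Frank and Tardos [14] and uses lattice reduction [15]. Repeated folding is used in [16], and quadratic gain certificates for rectifier networks in [17].

Our logic block draws on algebraic proofs with small-space verifiers [18], the search for a first disagreement in refereed games [19], and local-marginal relaxations [20], [21]. The LP reduction in [21] has quasi-polynomial size, so we prove in full the polynomial-size version that we need. The step that makes exactness compatible with polynomial conditioning is Lemma 7.

## III. Electric circuit and its building blocks

### A. Circuit model

We use the topology of [1]. Let $A$ be a non-negative integer matrix with row sums $d_i>0$, let $c$ be a positive integer vector, and let $b$ be a real vector. These are design data, and they will differ from the data of (1).

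Variable node $j$ has potential $V_j$. It is joined to constraint node $i$ by $A_{ij}$ parallel branches, and to the grounded cost node $0$ by $c_j$ branches. Every branch is a unit resistor in series with an inductance $\tau$. Constraint node $i$ has potential $U_i$ and is grounded through a resistance $-1/d_i$ and a source $b_i/d_i$. An inequality node also has an ideal diode in series.

Let $I_e$ be the current in branch $e$, flowing from $j(e)$ to $i(e)$, and put $J_i=\sum_{i(e)=i}I_e$. The circuit equations are
$$\tau\dot I_e+I_e=V_{j(e)}-U_{i(e)},\qquad \sum_{j(e)=j}I_e=0,\qquad U_i=\frac{b_i-J_i}{d_i}-s_i, \tag{2}$$
with $U_0=0$. At an equality node $s_i=0$. At an inequality node $s_i\ge0$, $J_i\ge0$ and $s_iJ_i=0$.

### B. Description of a block

Throughout, $N$ is a sufficiently large size parameter and "polynomial" means $N^{O(1)}$. The letter $\kappa$ denotes a polynomial bound that may change from line to line. We put
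$$\delta=2^{-N},$$
so that $\delta\kappa$ is below any given inverse polynomial. All lists have polynomial length. All linear forms in a block have dyadic coefficients of polynomial magnitude and bit length. The norm $|\cdot|$ is Euclidean.

Fix a set $\Omega$ of operating conditions. A *signal* is a real function on $\Omega$, and to each signal we attach a formal variable. A *vanishing form* is a quadratic form $E=\sum_kp_kq_k$ in these variables, where each pair of linear forms is of one of two types:

1. $p_k\ge0$, $q_k\ge0$ and $p_kq_k=0$ on $\Omega$, as for a diode;
2. $p_k=0$ on $\Omega$, as for an equality constraint.

The symbol $\succeq$ compares quadratic forms at **all** values of the formal variables, including values that do not occur on $\Omega$.

We say that a signal vector $a$ *drives* a signal vector $y$, written $a\vdash y$, if there are further signals $z$, a vanishing form $E$ and a polynomial $\gamma$ with
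$$E\succeq|y|^2+|z|^2-\gamma|a|^2. \tag{3}$$
Section IV-A turns any such certificate into a circuit.

### C. Basic blocks

For $H\succeq\mathrm{Id}$ and an index set $\mathcal I$, consider the QP
$$\min_Z\ \tfrac12Z^THZ-Z^TGa\quad\text{s.t.}\quad Z_i\ge0\ \ (i\in\mathcal I). \tag{4}$$

**Lemma 1 (basic blocks).** *A signal vector $a$ drives each of the following: a linear image $Ma$, the absolute value of one of its coordinates, and the minimizer of (4).*

*Proof.* For $y=Ma$ use $2|y-Ma|^2\succeq|y|^2-2|Ma|^2$. For $y=|a_i|$ use $(y-a_i)(y+a_i)$. For (4), the KKT conditions show that $2Z^T(HZ-Ga)$ is a vanishing form, and it dominates $|Z|^2-|Ga|^2$. ∎

### D. Connecting the blocks

Polynomially many blocks can be connected in parallel by adding their forms. If $a\vdash y$ with form $E_1$, and $(a,y)\vdash y'$ with form $E_2$ and constant $\gamma_2$, then $(1+\gamma_2)E_1+E_2$ shows $a\vdash(y,y')$. In particular, the minimum and maximum of two signals are driven by them.

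Series connection multiplies the constants, so we use it only to a constant depth. Long chains need almost lossless stages.

**Lemma 2 (chains).** *Let $y_0$ be a subvector of $a$. Suppose that for $t=1,\dots,T$ there is a vanishing form $E_t$, with its own auxiliary signals $z_t$, such that*
$$E_t\succeq|y_t|^2-|y_{t-1}|^2+\frac{|z_t|^2}{\kappa}-\kappa|a|^2-\frac1{2T^2}\sum_{i=1}^T|y_i|^2. \tag{5}$$
*Then $a\vdash(y_1,\dots,y_T)$. In particular, a list of signals drives its median.*

*Proof.* The form $\sum_t(T+1-t)E_t$ dominates
$$\tfrac12\sum_t|y_t|^2+\kappa^{-1}\sum_t|z_t|^2-(T+\kappa T^2)|a|^2.$$
Scaling gives (3).

For the median, sort the list by a fixed sequence of comparators. If a comparator replaces $(\alpha,\alpha')$ by its minimum $m$ and maximum $m'$, the squared norm changes by
$$\tfrac12\big[(m'-m)^2-(\alpha-\alpha')^2\big]+\tfrac12\big[(m'+m)^2-(\alpha+\alpha')^2\big].$$
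These are products of types 1 and 2. Each unchanged coordinate contributes a product of type 2. Hence $|y_t|^2-|y_{t-1}|^2$ is itself a vanishing form. ∎

## IV. Analysis of the circuit

### A. Steady state

**Proposition 1 (from a block to a QP).** *If $a\vdash y$, there is a QP (4) of polynomial dimension, with polynomially bounded integer data and $H\succeq\mathrm{Id}$, whose minimizer contains $y$ as a subvector at every point of $\Omega$.*

*Proof.* Let $Y_0=(a,y,z)$. Introduce vectors $Y_1,Y_2,\dots$ with the intended relations $2Y_l=Y_{l-1}$. By binary expansion, the forms $p_k,q_k$ become forms $\tilde p_k,\tilde q_k$ in the $Y_l$ with polynomially bounded integer coefficients. For each pair of type 1 introduce variables $P_k,Q_k\ge0$.

Let $e$ collect the following residuals:

- all $2Y_l-Y_{l-1}$;
- $P_k-\tilde p_k$ and $Q_k-\tilde q_k$ for pairs of type 1;
- $\tilde p_k$ for pairs of type 2.

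Minimize $\sum P_kQ_k+K|e|^2$ over all variables except $a$. This objective is non-negative on the feasible set and zero at the intended values.

Its quadratic part is obtained by setting $a=0$. Then $Y_l-2^{-l}Y_0$, $P_k-p_k(Y_0)$ and $Q_k-q_k(Y_0)$ are bounded by $\kappa|e|$. So is $p_k(Y_0)$ for pairs of type 2. By (3), the quadratic part is at least
$$|Y_0|^2-\kappa|e|(|Y_0|+|e|)+K|e|^2\ge\tfrac12(|Y_0|^2+|e|^2)$$
for a polynomial integer $K$. Every variable is bounded by $\kappa(|Y_0|+|e|)$, so a polynomial integer multiple of the objective has $H\succeq\mathrm{Id}$. The intended values are therefore the unique minimizer. ∎

**Proposition 2 (from a QP to a circuit).** *For a QP as in Proposition 1 there is a circuit (2) with polynomially many branches whose steady state voltages contain the minimizer. Its source vector $b$ is linear in $a$ with polynomially bounded coefficients, and $|A^Tv|\ge|v|/\kappa$ for all $v$.*

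*Proof.* Round the entries of $K(H-\frac12\mathrm{Id})^{1/2}$ to integers, obtaining $R_1$. The integer matrix $K^2H-R_1^TR_1$ differs from $\frac12K^2\mathrm{Id}$ by entries of size at most $K\kappa$. For a large polynomial $K$, its quadratic form is therefore a sum of squares $(Z_i\pm Z_j)^2$ and of terms $Z_j^2$ with integer coefficients at least 2.

Use one copy of each $Z_j^2$ to complete the square with the linear term. Problem (4) becomes the minimization of
$$\sum_jw_jZ_j^2+|RZ-R'a|^2,$$
with polynomially bounded integer data and $w_j\ge1$.

Write $R=R^+-R^-$ with non-negative parts. Take variable nodes $Y,Z^+,Z^-$ and the constraint rows
$$Y+K'(R^+Z^++R^-Z^-)=K'R'a,\qquad Z^++Z^-=0,\qquad Z_j^-\le0\ \ (j\in\mathcal I). \tag{6}$$
For $v=(v_1,v_2,v_3)$, the three blocks of $A^Tv$ determine $v_1$, $v_2$ and $v_3$ in turn. This gives $|v|\le\kappa|A^Tv|$.

At steady state, summing (2) over the branches of node $i$ gives $(AV)_i-b_i=-d_is_i$. Each inequality node has a single branch, so there $U_i=V_j-J_i$. Put $\omega_j=c_j+\sum_{i\ \rm equality}A_{ij}$. The current law at node $j$ becomes
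$$\omega_jV_j-\sum_{i\ \rm equality}A_{ij}U_i+\sum_{i\ \rm inequality}A_{ij}J_i=0.$$
Together with the diode conditions, these are the KKT conditions for minimizing $\frac12\sum\omega_jV_j^2$ subject to (6).

For a large polynomial $K'$ we can choose positive integers $c_j$ so that $\omega=2$ on the nodes $Y$, and $\omega(Z_j^+)+\omega(Z_j^-)=2K'^2w_j$. The objective is then $K'^2$ times the required one, with $Z=Z^+$. ∎

### B. Passivity and settling time

We use the following standard result [22]. Let $\Phi$ be a convex quadratic function and $\mathcal K$ a closed convex set with normal cone $N_{\mathcal K}$. For each $I(0)\in\mathcal K$, the inclusion $\tau\dot I\in-\nabla\Phi(I)-N_{\mathcal K}(I)$ has a unique Lipschitz solution, and $\tau|\dot I|\le|\nabla\Phi(I(0))|$ almost everywhere.

**Proposition 3 (transient).** *Consider a circuit (2) with $m$ branches.*

*(a) Suppose $|A^Tv|\ge\sigma|v|$ for all $v$, and put $\mu=(1+m/\sigma)^{-2}$. Then there is a steady state $V^*$, and for almost all $t$*
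$$|V(t)-V^*|\le\frac2\mu\,(|I(0)|+|b|)\,e^{-\mu t/\tau}.$$

*(b) Start the circuit from rest, once with sources $b$ and once with $b'$. Suppose that after time $t_0$ a voltage $V_j$ stays within $\varepsilon$ of $\bar V$ and of $\bar V'$, respectively. Then*
$$|\bar V-\bar V'|\le2\varepsilon+3(1+t_0/\tau)\,|b-b'|.$$

*Proof.* Equations (2) are the inclusion above, with
$$\Phi(I)=\tfrac12|I|^2-\sum_i\frac{J_i^2}{2d_i}+\sum_i\frac{b_iJ_i}{d_i}.$$
The set $\mathcal K$ is given by the current laws and the signs of the diode currents.

Put $v_i=J_i/d_i$, $v_0=0$ and $f_e=I_e-v_{i(e)}$. The quadratic part of $\Phi$ equals $\frac12|f|^2$. Thus $\Phi$ is convex, which is the passivity of the network. Also $|\nabla\Phi(I)|\le|I|+|b|$.

(a) The current laws give $|A^Tv|\le\sqrt m|f|$. Hence $|I|\le|f|+\sqrt m|v|\le(1+m/\sigma)|f|$, and $\Phi$ is $\mu$-strongly convex on $\mathcal K$. The distance between any two solutions therefore decays at least as $e^{-\mu t/\tau}$. Comparing a solution with its time shifts gives
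$$\tau|\dot I(t)|\le(|I(0)|+|b|)e^{-\mu t/\tau}.$$
Integrate from $t$ to $\infty$, and use $V_j=I_e+\tau\dot I_e$ on a cost branch of each node $j$.

(b) Convexity gives $|I(t)-I'(t)|\le(t/\tau)|b-b'|$. Average $V_j=I_e+\tau\dot I_e$ over $[t_0,t_0+\tau]$ for the two runs and subtract. ∎

### C. Exact solution with a polynomial time constant

Let $F:[-1,1]^{n-1}\to\mathbb R^p$, with $n,p\le N$.

**Assumption 1.** $F$ is continuous, and affine on each of finitely many polyhedra that cover the cube. These polyhedra are described by inequalities with integer coefficients of magnitude at most $2^N$.

**Assumption 2.** $F$ has a description of at most $N$ bits, from which a fixed polynomial-time algorithm computes $F(u)$ exactly for rational $u$.

**Assumption 3.** $F$ is $N$-Lipschitz and $|F(0)|\le N$.

**Theorem 1 (exact circuit with polynomial settling time).** *Under Assumptions 1–3 there is $\kappa=N^{O(1)}$ with the following properties.*

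*(a) There is a QP (4) with $a=(1,u)$, at most $\kappa$ variables, integer data bounded by $\kappa$, and $\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}$. For every real $u$ in the cube, $p$ fixed coordinates of its minimizer equal $F(u)$.*

*(b) There is a circuit (2) with at most $\kappa$ branches, whose sources are affine in $u$ with coefficients bounded by $\kappa$. For every real $u$ in the cube and every admissible initial state, $p$ fixed node voltages satisfy, for almost all $t$,*
$$|V_{\rm out}(t)-F(u)|\le\kappa\,(1+|I(0)|)\,e^{-t/(\kappa\tau)}.$$

*A randomized algorithm constructs both in polynomial time, with success probability at least $1/2$.*

**Remark 1.** The exponent depends only on the algorithm in Assumption 2. The map $F$ may have exponentially many pieces, and they may be exponentially thin.

**Remark 2.** Assumption 3 cannot be dropped. Consider any circuit (2), of any size, whose sources are $g$-Lipschitz in $u$. If it settles from rest to accuracy $\varepsilon$ by time $t_0$, Proposition 3(b) gives
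$$3g\,(1+t_0/\tau)\ge\frac{|F_j(u)-F_j(u')|-2\varepsilon}{|u-u'|}.$$

By Propositions 1–3, it suffices to prove $(1,u)\vdash F(u)$. The proof has four steps:

1. Arbitrarily deep digital logic costs only one polynomial factor.
2. A real input splits into at most $n$ widely separated scales.
3. Passing from one scale to the next is almost lossless.
4. A median removes the random choices made in step 2.

### D. Logic and multiplication

**Lemma 3 (logic).** *Let $\lambda\ge0$ be a signal, $\chi$ a vector of $0/1$ signals, and $\Gamma$ a Boolean function with a circuit of polynomial size. Then $(\lambda,\lambda\chi)\vdash\lambda\Gamma(\chi)$.*

*Proof.* We build a linear system whose approximate non-negative solutions all report the correct output.

*Polynomials.* Take a NAND circuit for $\Gamma$ with $S\ge16$ wires in topological order. Put
$$B=\lceil\sqrt{\log_2S}\rceil,\qquad D=\lceil\log_BS\rceil,\qquad\varepsilon=\frac1{24D},$$
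and add dummy gates to reach $B^D$ wires. Let $\mathbb F$ be a prime field of order $q$, with $B^2D/\varepsilon<q\le2B^2D/\varepsilon$. Since $D\le B^2$, we have $q=B^{O(1)}$, so $q^{D+B}$ is polynomial.

Identify wire $i$ with its base-$B$ digits. It is then both a point of $\mathbb F^D$ and a leaf of the $B$-ary tree of depth $D$. Let $\Lambda_i$ be the Lagrange polynomials of this grid, which have degree less than $B$ in each variable. For wire values $w_i\in\mathbb F$ and a tree node $v$, put
$$\phi_v(y)=\sum_{i\text{ below }v}\Lambda_i(y)\,w_i .$$
For fixed $y$ this is a linear functional of $w$. We write $vc$ for child number $c$ of $v$.

A *path* $\pi$ of length $k$ consists of nodes $v_0,\dots,v_k$ descending from the root, and of nonzero elements $\sigma_1,\dots,\sigma_k\in\mathbb F$. Put
$$\psi_l=\sum_c\sigma_l^{\,c}\,\phi_{v_{l-1}c},$$
where the sum runs over the children that precede $v_l$.

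The list $\mathcal P_\pi$ contains all $\phi_{v_l}$, all $\psi_l$, and all $\phi_{v_kc}$. If $v_k$ is a leaf $t$, it also contains $w_t$ and the input wires of gate $t$, if any, regarded as constant polynomials.

*The linear system.* A *view* is a space of linear functionals spanned by:

- a sublist of some $\mathcal P_\pi$, evaluated at a point $y$;
- another sublist of $\mathcal P_\pi$, evaluated at a point $y'$;
- optionally, one member of $\mathcal P_\pi$, evaluated along an axis-parallel line.

There are polynomially many views. Each has dimension $O(D+B)$, and hence polynomially many *outcomes*, meaning linear maps from the view to $\mathbb F$.

Introduce a non-negative mass for every outcome of every view, and impose the following equations.

- If one view contains another, its marginal equals the masses of the smaller view.
- The zero view has mass 1.
- For an input wire $i$, the view of $w_i$ has mass $\chi_i$ at 1, mass $1-\chi_i$ at 0, and no other mass.
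- In a view containing the wires of a gate, the outcomes violating $w_t=1-w_iw_{i'}$ have mass 0.

Write this system as $\mathsf Az=\mathsf G(1,\chi)$. The true wire values $w^*$ give a $0/1$ solution $z^*$.

Now fix any $z\ge0$, and let $\varrho$ be the $\ell_1$ norm of its residual. A functional is *wrong* in an outcome if its value differs from its value at $w^*$, and *right* otherwise. The errors satisfy the same linear relations as the functionals.

Let $\Pr[\cdot]$ be the mass of an event in the view spanned by the functionals that it mentions. Any larger view gives the same mass up to $\varrho$. Thus linear inequalities between indicators within one view pass to masses, up to an additive $\kappa\varrho$. We write $\lesssim$ for such inequalities.

*Spreading of errors.* Let $J$ be an event about $\mathcal P_\pi$ at $y$, and let $\phi\in\mathcal P_\pi$. If $\phi$ is wrong at one point of an axis-parallel line, it is wrong at more than $q-B$ points of that line. Applying this along the $D$ axes in turn gives, for every $y_0$,
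$$(1-\varepsilon)\Pr[J,\ \phi(y_0)\text{ wrong}]\lesssim\operatorname{avg}_{y'}\Pr[J,\ \phi(y')\text{ wrong}]. \tag{7}$$

*Search for the first wrong wire.* Let $I_\pi(y)$ be the event that every $\phi_{v_l}(y)$ is wrong and every $\psi_l(y)$ is right. Summing over the nodes $v_k$ of depth $k$, define
$$M_k=\sum_{v_k}\operatorname{avg}_{\sigma,y}\Pr[I_\pi(y)],\qquad O_k=\sum_{v_k}\operatorname{avg}_{\sigma,y,y'}\Pr[I_\pi(y),\ I_\pi(y')].$$
By (7) with $y_0=y$, we have $M_0-O_0\lesssim\varepsilon M_0$.

Let $k<D$. If $I_\pi(y)$ holds, some $\phi_{v_kc}(y)$ is wrong, because these values sum to $\phi_{v_k}(y)$. Let $J_c(y)$ be the event that $I_\pi(y)$ holds and $c$ is the first such child.

The path extends to this first child for every $\sigma_{k+1}$. It extends to no earlier child. It extends to a later child only if $\sigma_{k+1}$ is a root of a nonzero polynomial of degree less than $B$. Since $B^2/(q-1)\le\varepsilon$,
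$$M_k\lesssim M_{k+1}\lesssim(1+\varepsilon)M_k .$$

Suppose next that $I_\pi(y)$ and $I_\pi(y')$ both hold, with different first children. Then, possibly after exchanging $y$ and $y'$, there is a $c$ for which $J_c(y)$ holds and $\phi_{v_kc}(y')$ is right. By (7) with $y_0=y$, the average mass of this event over $y'$ is $\lesssim\varepsilon\Pr[J_c(y)]$. Hence $O_k-2\varepsilon M_k\lesssim O_{k+1}$. Adding up the $D$ steps gives
$$M_D-O_D\lesssim(3D+1)\varepsilon M_D\le M_D/6. \tag{8}$$

Now let $\pi$ end at a leaf $t$. Then $I_\pi(y)$ implies that $w_t$ is wrong. If $t$ is an input wire, $\Pr[I_\pi(y)]\lesssim0$.

If $t$ is a gate, the gate equations force one of its two inputs to be wrong. An input $i<t$ lies below an earlier sibling of some $v_l$, so $\psi_l(i)$ is a nonzero multiple of $w_i$. By (7) with $y_0=i$,
$$(1-\varepsilon)\Pr[I_\pi(y),\ w_i\text{ wrong}]\lesssim\operatorname{avg}_{y'}\Pr[I_\pi(y),\ \text{not }I_\pi(y')].$$
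Summing over both inputs and all leaves gives $M_D\lesssim3(M_D-O_D)$.

With (8) this yields $M_D\le\kappa\varrho$, and hence $M_0\le\kappa\varrho$. Finally apply (7) to the root polynomial, with $y_0$ the output wire. The mass $z_{\rm out}$ of the outcome "output $=1$" then satisfies
$$|z_{\rm out}-\Gamma(\chi)|\le\kappa\varrho .$$

*The block.* Let $z$ minimize $|z|^2+K^2|\mathsf Az-\mathsf G(\lambda,\lambda\chi)|^2$ over $z\ge0$. It is driven by $(\lambda,\lambda\chi)$, by Lemma 1. Comparison with $\lambda z^*$ bounds its Euclidean residual by $\lambda|z^*|/K$. By homogeneity, a polynomial $K$ gives $|z_{\rm out}-\lambda\Gamma(\chi)|\le\lambda/3$. Therefore
$$\lambda\Gamma(\chi)=\min\{\lambda,\max\{0,3z_{\rm out}-\lambda\}\}.\qquad∎$$

**Lemma 4 (multiplication).** *Let $\lambda\ge0$, $g_1,\dots,g_k$ and $\alpha$ be signals with $|g_i|\ge\lambda$ and $|\alpha|\le\kappa\lambda$. Suppose that, whenever $\lambda>0$, a rational number $\mu$ with $|\mu|\le\kappa$ is computed in polynomial time from the signs of the $g_i$. Then $(\lambda,g,\alpha)\vdash\mu\alpha$.*

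*Proof.* The signal $\min\{\lambda,\max\{g_i,0\}\}$ is $\lambda$ times the sign bit of $g_i$. By Lemma 3 we obtain $\lambda\beta$ for any bit $\beta$ computed in polynomial time from these signs. We then obtain
$$\beta\alpha=\max\{-\kappa\lambda\beta,\ \min\{\alpha,\kappa\lambda\beta\}\}.$$
Binary expansion of the positive and negative parts of $\mu$ settles the case of dyadic $\mu$.

For general $\mu$, multiply its numerator and denominator by a common dyadic number that brings the denominator into $(1-\delta,1]$. This gives $\mu=\mu'/(1-\delta\mu'')$, with dyadic $\mu',\mu''$ of polynomial length, $|\mu'|\le\kappa$ and $0\le\mu''\le1$.

The signal $y=\mu\alpha$ satisfies $y=\mu'\alpha+\mu''(\delta y)$. The dyadic case gives $(\lambda,g,\alpha,\delta y)\vdash y$. In (3), the term $\gamma\delta^2y^2$ is at most $y^2/2$ and is absorbed. ∎

### E. Decomposition of a real input

Each coordinate of $F$ can be treated separately, so let $p=1$. For $r=(r^0,r')\in\mathbb R^n$ define
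$$f(r)=|r^0|\,F\big(\operatorname{sat}(r'/|r^0|)\big),$$
where $\operatorname{sat}$ clips each coordinate to $[-1,1]$, and put $f=0$ when $r^0=0$. Then $f(1,u)=F(u)$. The function $f$ is positively homogeneous, $\kappa$-Lipschitz, and computable in polynomial time at rational points.

Let $\mathcal H$ be the set of nonzero $h\in\mathbb Z^n$ with $|h|\le2^{2N}$. By Assumption 1, $f$ is linear on each closed cell cut out by the hyperplanes $h^\perp$, $h\in\mathcal H$. Our goal is $r\vdash f(r)$ on $\mathbb R^n$.

Put
$$M=16n^2,\qquad\bar s=2N+Mn,\qquad\Delta=10n\bar s,\qquad\bar T=2M\Delta+\bar s+N.$$
Let $\eta$ be the largest power of two not exceeding $1/(16n^2(\bar T+1))$. A *seed* chooses, independently and uniformly for each level $j=1,\dots,n$,
$$s\in\{2N+in:0\le i<M\},\quad \ell\in\{(2k+1)\Delta:0\le k<M\},\quad\theta\in\eta2^{-\bar T}\mathbb Z\cap[-\tfrac12,\tfrac12).$$
Put $T=\ell+\bar s+N$. We suppress the level index when it is clear.

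Start with $W_0=\mathbb R^n$ and $r_1=r$. At level $j$ put $x=x_j=2\|r_j\|_1$. If $x=0$, the process stops and all later signals are zero. Otherwise define
$$W(s,\ell)=\operatorname{span}\{h\in\mathbb Z^n\cap W_{j-1}:\ |h|\le2^s,\ |\langle h,r_j\rangle|\le2^{-\ell}x\}.$$
This is the span of the integer relations that $r_j$ almost satisfies. Set $W_j=W(s,\ell)$, let $P_j$ be the orthogonal projector onto it, and put $r_{j+1}=P_jr_j$.

We also bisect $r_j/x$ coordinatewise:
$$c_0=\theta\mathbf 1,\qquad\rho_t=r_j-xc_t,\qquad c_{t+1}=c_t+2^{-t-1}\operatorname{sgn}\rho_t .$$
By induction, $\|\rho_t\|_\infty\le2^{-t}x$.

The seed is *good for $r$* if, at each level with $x>0$,
$$W(s,\ell+\Delta)=W(s+n,\ell-\Delta), \tag{9}$$
$$\operatorname{dist}\big((r_j)_i/x-\theta,\ 2^{-t}\mathbb Z\big)\ge\eta2^{-t}\quad\text{for all }i\text{ and }0\le t\le T. \tag{10}$$
Under (9), both spaces equal $W_j$. Under (10), every coordinate of $\rho_t$ has magnitude at least $\eta2^{-t}x$.

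**Lemma 5 (separated scales).** *For each $r$, a random seed is good with probability at least $3/4$. For a good seed,*
$$x_{j+1}\le\delta^32^{-T}x_j,\qquad r_{n+1}=0, \tag{11}$$
*and $P_j$ is computable in polynomial time from the seed, $P_{j-1}$ and $c_T$.*

*Proof.* Condition on the earlier levels. The spaces $W(s,\ell)$ increase with $s$ and decrease with $\ell$. For fixed $s$, at most $n$ choices of $\ell$ have $W(s,\ell+\Delta)\ne W(s,\ell-\Delta)$. For fixed $\ell$, at most $n$ choices of $s$ have $W(s,\ell-\Delta)\ne W(s+n,\ell-\Delta)$. Thus (9) fails with probability at most $2n/M=1/(8n)$.

Each inequality in (10) fails with probability at most $2\eta$, for a total of at most $1/(8n)$. Summing over the levels proves the first claim.

By (9), $W_j$ has an integer basis with $|h|\le2^{\bar s}$ and $|\langle h,r_j\rangle|\le2^{-\ell-\Delta}x$. Its Gram determinant is at least 1, so its least singular value is at least $(\sqrt n2^{\bar s})^{1-n}$. Hence
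$$x_{j+1}\le2^{3n\bar s-\ell-\Delta}x\le\delta^32^{-T}x .$$
In particular $r_j\in W_{j-1}\setminus W_j$. The dimension drops at each level, so $r_{n+1}=0$. All $P_j$ have polynomial bit length, because every $W_j$ has an integer basis of norm at most $2^{\bar s}$.

To compute $W_j$, give $\mathbb Z^n$ the norm
$$\|h\|_*^2=4^{-s}|h|^2+4^\ell\langle h,c_T\rangle^2+4^\Delta|h-P_{j-1}h|^2 .$$
For $|h|\le2^{\bar s}$ we have $|\langle h,c_T-r_j/x\rangle|\le2^{-\ell-1}$. So the generators of $W(s,\ell+\Delta)$ satisfy $\|h\|_*^2\le2$.

An integer vector outside $W_{j-1}$ has distance at least $2^{-n\bar s}$ from it, again by Gram determinants. So every $h\in\mathbb Z^n$ with $\|h\|_*^2\le2^n$ lies in $W(s+n,\ell-\Delta)$.

The algorithm of [15] finds, in polynomial time, a lattice basis $h_1,\dots,h_n$ with the following property. If the lattice has $k$ independent vectors of squared norm at most $R$, then $\|h_i\|_*^2\le2^{n-1}R$ for $i\le k$. By (9), $W_j$ is therefore the span of those $h_i$ with $\|h_i\|_*^2\le2^n$. ∎

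For a good seed put $\bar c_j=(\mathrm{Id}-P_j)c_T$. Let $f_1=f$, and let $f_{j+1}(v)$ be the one-sided derivative of $f_j$ at $\bar c_j$ in the direction $v$. Every $f_j$ is positively homogeneous and satisfies the same Lipschitz bound as $f$.

**Lemma 6 (expansion).** *For a good seed, put $\xi_i=f_{j+1}((\mathrm{Id}-P_j)e_i)$. Then*
$$\begin{aligned}f_j(r_j)-f_{j+1}(r_{j+1})={}&xf_j(c_0)+\sum_{t=1}^Tx\big(f_j(c_t)-f_j(c_{t-1})\big)\\&+x\big(f_j(\bar c_j)-f_j(c_T)\big)+\langle\xi,\rho_T\rangle .\end{aligned}\tag{12}$$
*For rational $v$, the value $f_j(v)$ is computable in polynomial time from $\bar c_1,\dots,\bar c_{j-1}$ and $v$.*

*Proof.* Assume inductively that $f_j$ is linear on the cells of $\mathcal H\cap W_{j-1}$. We have
$$r_j=x\bar c_j+(\mathrm{Id}-P_j)\rho_T+r_{j+1}, \tag{13}$$
so $|r_j-x\bar c_j|\le2\sqrt n\,2^{-T}x$.

A vector $h\in\mathcal H\cap W_{j-1}$ outside $W_j$ satisfies $|\langle h,r_j\rangle|>2^{-\ell}x$. It therefore has the same strict sign at $r_j$ and at $\bar c_j$. The vectors in $W_j$ are orthogonal to $\bar c_j$.

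It follows that $f_{j+1}$ is linear on the cells of $\mathcal H\cap W_j$, which continues the induction. It also follows that $r_j$ and $\bar c_j$ share a closed cell of $\mathcal H\cap W_{j-1}$. Hence $f_{j+1}$ agrees with $f_j$ at both points.

The space $W_j^\perp$ lies in every closed cell of $\mathcal H\cap W_j$. So $f_{j+1}$ is linear on $W_j^\perp$ and additive across the three terms of (13). This gives
$$f_j(r_j)=xf_j(\bar c_j)+\langle\xi,\rho_T\rangle+f_{j+1}(r_{j+1}),$$
and (12) follows by telescoping.

For the last claim, consider the points
$$\bar c_1+\epsilon_1\big(\bar c_2+\dots+\epsilon_{j-2}(\bar c_{j-1}+\epsilon_{j-1}v)\big),\qquad 0\le\epsilon_i\le\epsilon .$$
Choose $\epsilon>0$ of polynomial bit length so small that the sign of every $h\in\mathcal H$ on such a point is that of its first nonzero term. All these points then lie in one closed cell. Let $\varphi$ be the linear function that equals $f$ there. Successive differentiation gives $f_j(v)=\varphi(v)$, and this is a difference quotient of two values of $f$. ∎

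### F. Passing between scales without loss

Fix a seed, and let $\Omega$ be the set of inputs for which it is good. At level $j$ put
$$a_j=(r_j,\ \delta r_1,\dots,\delta r_{j-1}),\qquad\lambda_t=\eta2^{-t}x .$$
The earlier residuals are attenuated by $\delta$ so that their influence on (5) will be negligible.

*Reading the digits.* With coordinatewise absolute values, define
$$g_0=\rho_0,\qquad g_t=\operatorname{abs}(g_{t-1})-2^{-t}x\mathbf 1 .$$
Then $g_t=(\operatorname{sgn}\rho_{t-1})\rho_t$ coordinatewise. So the signs of $g_0,\dots,g_t$ determine $c_0,\dots,c_t$ and $\operatorname{sgn}\rho_t$.

For $y_t=\operatorname{abs}(g_t)$, the form $|y_t|^2-|y_{t-1}-2^{-t}x\mathbf 1|^2$ is vanishing. By Young's inequality it satisfies (5) with $a=(y_0,x)$. Hence $r_j\vdash(x,g_0,\dots,g_T)$.

In the same way, $\delta r_i$ drives $\delta$ times the signals $g_t$ of an earlier level $i$. By (10) and (11), all their coordinates have magnitude at least $x_{i+1}\ge x_j$.

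Call a rational number *known at stage $t$* if it is polynomially bounded and is computable in polynomial time from the signs at earlier levels and the signs of $g_0,\dots,g_t$. Lemma 4, with $\lambda=\lambda_t$, gives the rule
$$a_j\vdash\alpha,\quad|\alpha|\le\kappa2^{-t}x,\quad\mu\text{ known at stage }t\quad\Longrightarrow\quad a_j\vdash\mu\alpha . \tag{14}$$

Write $P=P_j$, $c=c_T$, $\rho=\rho_T$ and $\nu=r_{j+1}$. Rule (14) gives $a_j\vdash\rho$. Since $xPc=\nu-P\rho$, the vector $e=2^TPc$ has norm at most $2\sqrt n$. By Lemma 5, the entries of $P$ and $e$ are known at stage $T$. Therefore
$$a_j\vdash\nu=P\rho+(2^{-T}x)\,e. \tag{15}$$

Connecting the $n$ blocks (15) in series would cost $\kappa^n$. On $\Omega$, however, orthogonality gives $\langle r_j,\nu\rangle=|\nu|^2$. We now express this identity by a vanishing form, up to an error of order $\delta$.

**Lemma 7 (lossless projection).** *On $\Omega$, $r\vdash(r_2,\dots,r_{n+1})$.*

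*Proof.* Fix $j$, and write $[\alpha]$ for the formal variable of a signal $\alpha$. Write $Q\equiv Q'$ if each of the forms $\pm(Q-Q')$ is a vanishing form plus $\delta$ times a form with polynomially bounded coefficients. Linear relations that hold on $\Omega$ may be substituted freely, by products of type 2.

*Transfer rule.* Let $\alpha$ and $\mu$ be as in (14). Let $\zeta$ be a linear combination of the coordinates of $\nu$, with coefficients known at stage $T$. We claim that
$$[\mu\alpha][\zeta]\equiv[\alpha][\mu\zeta]. \tag{16}$$
By (11), every such $\zeta$ satisfies $|\zeta|\le\delta\lambda_T$.

First let $\mu=\beta$ be a bit. Then
$$[\beta\alpha][\zeta]-[\alpha][\beta\zeta]\equiv[\beta\alpha][(1-\beta)\zeta]-[(1-\beta)\alpha][\beta\zeta].$$
Consider the first product on the right, with either sign. Let $\alpha_+$ and $\alpha_-$ be the positive and negative parts of $\beta\alpha$. Put $\zeta'=\pm(1-\beta)\zeta$ and $m=(1-\beta)\lambda_T$. Then
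$$([\alpha_+]-[\alpha_-])[\zeta']=[\alpha_+](\delta[m]+[\zeta'])+[\alpha_-](\delta[m]-[\zeta'])-\delta[m]([\alpha_+]+[\alpha_-]).$$
The factors $\delta m\pm\zeta'$ are non-negative on $\Omega$, and they vanish when $\beta=1$. The factors $\alpha_\pm$ are non-negative, and they vanish when $\beta=0$. So the first two products are of type 1, and the third carries the factor $\delta$. Exchanging $\beta$ and $1-\beta$ handles the other product. This proves (16) for bits.

Binary expansion extends (16) to dyadic $\mu$. For general $\mu$, write $\mu=\mu_1/\mu_2$ with dyadic $\mu_1,\mu_2$ and $\frac12\le\mu_2\le1$. Put $\hat\alpha=\alpha/\mu_2$. Then
$$[\mu_1\hat\alpha][\zeta]\equiv[\hat\alpha][\mu_1\zeta]=[\hat\alpha][\mu_2(\mu\zeta)]\equiv[\mu_2\hat\alpha][\mu\zeta],$$
which is (16).

*Orthogonality.* We have $xc=xc_0+\sum_{t=1}^T(2^{-t}x)\operatorname{sgn}\rho_{t-1}$. Apply (16) to each digit at its own stage. Next use $\langle c,\nu\rangle=\langle Pc,\nu\rangle=2^{-T}\langle e,\nu\rangle$, and apply (16) at stage $T$. This gives
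$$\langle[xc],[\nu]\rangle\equiv[x]\,[\langle c,\nu\rangle]\equiv[2^{-T}x]\,[\langle e,\nu\rangle]\equiv\langle[xPc],[\nu]\rangle .$$
Since $P$ is symmetric and $P\nu=\nu$, rule (16) also gives $\langle[\rho],[\nu]\rangle\equiv\langle[P\rho],[\nu]\rangle$. Adding the two relations yields
$$\langle[r_j],[\nu]\rangle\equiv\langle[\nu],[\nu]\rangle. \tag{17}$$

*The certificate.* The computation above uses polynomially many signals. Each is obtained from $a_j$ by a constant number of blocks in series. Collect them, together with the auxiliary signals of those blocks, in a vector $z_j$. Dropping the brackets, we have a vanishing form
$$E'\succeq|\nu|^2+|z_j|^2-\gamma|a_j|^2 .$$
By (17) and $2\langle\nu,\nu-r_j\rangle\ge|\nu|^2-|r_j|^2$, we also have a vanishing form
$$E''\succeq|\nu|^2-|r_j|^2-\delta\kappa\big(|r_j|^2+|\nu|^2+|z_j|^2\big).$$
Let $K\ge4n^2\gamma$ be a polynomially bounded power of two. Then
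$$E''+\frac{E'}K\succeq|r_{j+1}|^2-|r_j|^2+\frac{|z_j|^2}{2K}-\frac1{2n^2}\sum_{i\le j}|r_i|^2 .$$
This is (5) for the chain $y_j=r_{j+1}$ of length $n$, with $a=y_0=r$. Lemma 2 completes the proof. ∎

### G. Completion of the proof

Fix a seed. Each term of (12) has the form required by (14). Indeed, by Lemma 6 and the Lipschitz bound:

- $f_j(c_0)$ is known at stage 0;
- $2^t(f_j(c_t)-f_j(c_{t-1}))$ is known at stage $t$;
- $2^T(f_j(\bar c_j)-f_j(c_T))$ and the $\xi_i$ are known at stage $T$.

The left sides of (12) sum to $f(r)$. With Lemma 7, we obtain $r\vdash f(r)$ on the inputs for which the seed is good.

Proposition 1 turns this certificate into a QP. That QP has a minimizer for every $r\in\mathbb R^n$, and by Lemma 1 the minimizer is driven by $r$ on all of $\mathbb R^n$. Its output coordinate equals $f(r)$ whenever the seed is good.

For every seed, goodness is determined by the signs of integer linear forms in $r$ of polynomial bit length. To see this, note that $r_j=P_{j-1}r$, and that $x_j$ is linear in $r$ once the signs of $r_j$ are fixed. The spaces $W(\cdot,\cdot)$ and condition (10) are then defined by linear comparisons. There are at most $2^\kappa$ such forms, and hence at most $(2^{\kappa+1}+1)^n$ sign patterns.

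Draw an odd number $R$ of independent seeds. For one sign pattern, Hoeffding's inequality bounds the probability of a bad majority by $e^{-R/8}$. For a polynomial $R$, with probability at least $1/2$, a majority of the seeds is therefore good for every $r\in\mathbb R^n$. The same seeds serve all coordinates of $F$.

The median of the $R$ outputs is then exactly $f(r)$, and Lemma 2 gives $r\vdash f(r)$ on $\mathbb R^n$. Set $r=(1,u)$. Proposition 1 gives part (a) of Theorem 1, and Propositions 2 and 3(a) give part (b). Apart from drawing the seeds, every step is an explicit polynomial-time construction. ∎

## V. Example applications

### A. Linear programming and MPC

**Corollary 1.** *Let (1) have rational data of encoding length $L$, and a nonempty bounded optimal set for every $u$ in the cube. Let $F(u)$ consist of selected coordinates of the lexicographically smallest optimizer. Let $\Lambda$ bound $|F(0)|$ and the Lipschitz constant of $F$. Then Theorem 1 holds with $\kappa=(L+\Lambda)^{O(1)}$.*

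*Proof.* Lexicographic dual feasibility of a basis does not depend on $u$. For each such basis, $F$ is affine on the closed polyhedron where that basis is primal feasible. These polyhedra cover the cube, so $F$ is continuous. By Cramer's rule, their inequalities have polynomial bit length. For rational $u$, the value $F(u)$ is computable in polynomial time [23]. So Assumptions 1–3 hold with $N=(L+\Lambda)^{O(1)}$. ∎

In MPC one may take $F$ to be the first control move. Only the magnitude and slope of the feedback law then enter the bound. The multipliers and the rest of the predicted trajectory may be exponentially sensitive.

### B. Projection onto a polytope

**Corollary 2.** *Let $\mathcal Q\subseteq[-1,1]^{n-1}$ be a nonempty polytope, given by rational inequalities of encoding length $L$. Theorem 1 holds for the Euclidean projection onto $\mathcal Q$, with $\kappa=L^{O(1)}$.*

*Proof.* The projection is 1-Lipschitz and has norm at most $\sqrt n$. Its KKT regions, indexed by linearly independent active sets, are described by inequalities of polynomial bit length. It is computable exactly in polynomial time [24]. ∎

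This has a purely algorithmic consequence. Apply projected gradient descent with step $1/\kappa$ to the QP of Theorem 1(a). Each step is one multiplication by a fixed matrix, a shift, and clipping at zero. It contracts the error by the factor $1-1/\kappa$, whatever the Hoffman constant of $\mathcal Q$.

## VI. Conclusion

A passive circuit built from the parts of [1] can solve a parametric LP exactly, for all real parameters in a cube, with size and time constant polynomial in the encoding length and in the magnitude and slope of the solution map. Poor conditioning of the constraints slows a particular wiring but is not an intrinsic limit. The slope of the solution map is an intrinsic limit.

The result concerns the ideal model (2), with exact resistors, ideal diodes and instantaneous negative resistances. The polynomial exponents are large and the construction is randomized. It remains open whether small exponents are possible, whether the construction can be made deterministic, and whether the encoding length can be replaced by the number of constraints.
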